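\documentclass[12pt]{article}

\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Ps}{\mathcal{P}_{suf}}

\begin{document}

\title{Graph Representation of Submodular Energy Functions
by Lowering of the Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gibbs estimator with Boolean variables can be computed by one
minimum cut whenever its energy function is graph representable.
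Zalesky proved that a Boolean polynomial has this property if, for
every pair of variables, the quadratic coefficient outweighs the
positive coefficients of all higher monomials containing the pair.

In this paper the theorem is proved by a short induction. One
substitution, checked by setting a single variable to $0$ and to $1$,
removes that variable from a positive monomial and preserves the
hypothesis of the theorem. No symmetric functions have to be evaluated
or expanded. For dense polynomials the proof spends at most one
additional node per monomial. Zalesky's estimate of the number of
nodes is derived as well.
\end{abstract}

\section{Introduction}

In image processing and Bayesian statistics an estimate is often
defined as a minimizer of a Gibbs energy of very many variables. If
the variables are Boolean, the energy is a polynomial, and one of the
fastest exact methods is to express it through cuts of a network,
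possibly with additional nodes. We are concerned with a sufficient
condition for this to be possible and with a simple reason why the
condition works.

The reduction to a minimum cut is classical for quadratic submodular
polynomials \cite{H65}, for polynomials whose nonlinear monomials are
negative \cite{R70}, and for cubic submodular polynomials
\cite{BM85,KZ04}. In 2003 Zalesky \cite[Theorem 14]{Z03} obtained it
for a class $\Ps$ of polynomials of arbitrary degree. The class was
found independently by \v{Z}ivn\'y and Jeavons \cite{ZJ10}.
Submodularity alone is not sufficient from degree four on \cite{ZCJ09}.

The difficulty lies in positive monomials. The proofs known to us
construct a graph for the symmetric function
\begin{equation}\label{e:sym}
x_1x_2\cdots x_m-\sum_{1\le i<j\le m}x_ix_j
\end{equation}
and match its values for every possible number of ones. Zalesky solves
two systems of linear equations, one for each parity of $m$, and then
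checks systems of inequalities. The resulting formula is now known as
Ishikawa's reduction \cite{I11}. The shortest derivations we know
expand a function of $k=\sum x_i$ in the functions $\min(0,t-k)$, see
Stobbe and Krause \cite[Appendix C]{SK10} and Anthony, Boros, Crama
and Gruber \cite[Corollary 2.4, Lemma 3.1, Theorem 4.3]{ABCG}.

Our proof does without the function \eqref{e:sym}, the expansion and
the computation of its coefficients. We remove one variable from one
monomial and observe that the polynomial stays in $\Ps$. Apart from
the classical formula for a negative monomial, the only calculation is
that a sum cancels its negative.

The tools have been used before for other purposes. Positive monomials
are lowered one variable at a time in \cite[formula (6)]{BG12} and in
\cite{YXKK19}, but there the new variables enter products with positive
coefficients, so submodularity is lost. Our substitution \eqref{e:pos}
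is, up to complementing one variable, the nonsymmetric formula for a
\emph{negative} monomial given as an example in
\cite[Section 4.1]{ABCG}. In degree three it is the reduction of
\cite{KZ04,FD05}. What we believe to be new is the observation that
this substitution preserves $\Ps$, and the resulting proof.

\section{Boolean Polynomials and Their Minima}

Let $\cV=\{1,\ldots,n\}$. All variables take the values $0$ and $1$.
A Boolean polynomial is written as
$$
P(\bx)=\sum_{S\subseteq\cV}a_S\,x^S,\qquad x^S=\prod_{i\in S}x_i .
$$
It is \emph{submodular} if
$P(\bx\wedge\by)+P(\bx\vee\by)\le P(\bx)+P(\by)$ for all $\bx,\by$,
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

Besides the representation theorem, \cite{Z03} contains a theorem on
monotone dependence of minima on boundary values (Theorem 6 there). We
do not need it, but we record for completeness that it follows from the
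standard argument of Topkis \cite{T78}. For $\cD\subseteq\cV$ and a
Boolean vector $\bu$ on $\cV\setminus\cD$, let $\cM(\bu)$ be the set of
vectors on $\cD$ that minimize $P(\,\cdot\,,\bu)$. Omitting the
monomials without variables in $\cD$, as is done in \cite{Z03}, does
not change this set.

\begin{prop}
Let $P$ be submodular, $\bu\le\bv$, $\bx\in\cM(\bu)$ and
$\by\in\cM(\bv)$. Put $\cE=\{i\in\cD\mid x_i=1,\ y_i=0\}$. Then
$(\mathbf{0}_\cE,\bx_{\cD\setminus\cE})\in\cM(\bu)$ and
$(\mathbf{1}_\cE,\by_{\cD\setminus\cE})\in\cM(\bv)$.
\end{prop}

\begin{proof}
The two vectors are $\bx\wedge\by$ and $\bx\vee\by$. By submodularity
$$
\big[P(\bx\wedge\by,\bu)-P(\bx,\bu)\big]+
\big[P(\bx\vee\by,\bv)-P(\by,\bv)\big]\le0 .
$$
Both brackets are nonnegative, so both vanish.
\end{proof}

\section{Representation of Polynomials by Graphs}

\subsection{Quadratic polynomials and cuts}

Consider a network with a source, a sink and nonnegative capacities.
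A cut is encoded by giving the label $1$ to the nodes on the side of
the source and $0$ to the others. Its cost is the total capacity of
the arcs that lead from a label $1$ to a label $0$. The source and the
sink are not counted among the nodes below.

\begin{dfn}
A polynomial $P(\bx)$ is \emph{graph representable} if there is a
network with nodes $x_1,\ldots,x_n$ and additional nodes
$z_1,\ldots,z_l$ whose cost function $C$ satisfies
$P(\bx)=\min_{\bz}C(\bx,\bz)+\mathrm{const}$ for all $\bx$.
\end{dfn}

A quadratic polynomial with nonpositive quadratic coefficients is a
cost function up to a constant \cite{H65}. Indeed, for $d\ge0$ we have
$-d\,uv=d\,u(1-v)-d\,u$, and $d\,u(1-v)$ is the cost of an arc from $u$
to $v$. A linear term $d\,u$ is the cost of an arc from $u$ to the
sink, and $-d\,u=d(1-u)-d$ is, up to a constant, that of an arc from
the source to $u$. So it suffices to write
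$P(\bx)=\min_{\bz}p(\bx,\bz)$ with such a quadratic polynomial $p$.

\subsection{Lowering of the degree inside the class}

We call the number
$$
w_{ij}(P)=a_{\{i,j\}}+\sum_{S\supsetneq\{i,j\}}\max(a_S,0),
\qquad i\ne j,
$$
the \emph{load} of the pair $\{i,j\}$. Thus a monomial $ax^S$ with
$a>0$ puts the load $a$ on every pair in $S$, and a negative monomial
of degree more than two puts no load anywhere. Collecting like terms
never increases a load, since $\max(a+b,0)\le\max(a,0)+\max(b,0)$.

\begin{dfn}
The class $\Ps$ consists of the Boolean polynomials, in any finite
number of variables, all of whose loads are nonpositive.
\end{dfn}

\begin{rem}
In \cite{Z03} the condition is printed with $-a_{i,j}$ in place of
$a_{i,j}$. This is a misprint: it would admit the nonsubmodular
polynomial $x_1x_2$ and exclude $-x_1x_2$. The examples and the proof
given there correspond to the sign above.
\end{rem}

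The first formula of the next lemma is the classical one for negative
monomials \cite{R70,FD05}. In the second, a further variable $y$ can
switch the additional node on.

\begin{lem}\label{l:sub}
Let $T$ be a nonempty set of indices, $r=|T|-1$ and
$\sigma=\sum_{i\in T}x_i$. For Boolean $y$ and $z$,
\begin{align}
-x^T&=\min_z\ z(r-\sigma),\label{e:neg}\\
y\,x^T&=\min_z\ \big[\,x^T+y\sigma+z(r-\sigma-ry)\,\big].\label{e:pos}
\end{align}
\end{lem}

\begin{proof}
The number $r-\sigma$ equals $-1$ if $x^T=1$ and is nonnegative
otherwise. This gives \eqref{e:neg}, and also \eqref{e:pos} for $y=0$.
For $y=1$ the bracket is $x^T+\sigma-z\sigma$, whose minimum is $x^T$.
\end{proof}

\begin{thm}[Zalesky]\label{t:rep}
Every polynomial $P\in\Ps$ is graph representable.
\end{thm}

\begin{proof}
Let $ax^S$ be a monomial of $P$ of degree more than two, and let $z$
be a new variable. If $a<0$, take $T=S$ and replace the monomial by
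$|a|\,z(r-\sigma)$. If $a>0$, split off one variable, $x^S=y\,x^T$, and
replace the monomial by
$$
a\,x^T+a\,y\sigma+a\,z(r-\sigma-ry).
$$
By Lemma \ref{l:sub} the new polynomial $P'$ satisfies $P=\min_zP'$.

No load has increased. The nonlinear terms containing $z$ are negative.
For $a>0$ the old monomial put the load $a$ on each pair in $S$, and
the new terms do exactly the same: $a\,x^T$ on the pairs without $y$,
and $a\,y\sigma$ on the pairs with $y$. Hence $P'\in\Ps$.

Each such step decreases the sum of the degrees of the monomials of
degree more than two. So we arrive at a quadratic $p\in\Ps$ with
$P(\bx)=\min_{\bz}p(\bx,\bz)$. The quadratic coefficients of $p$ are its
loads, and therefore they are nonpositive.
\end{proof}

For example, two steps turn
$x_1x_2x_3x_4-\sum_{1\le i<j\le4}x_ix_j$ into
$$
z_1(2-x_1-x_2-x_3-2x_4)+z_2(1-x_1-x_2-x_3).
$$

\subsection{The number of nodes}

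The theorem is now proved, and it remains to discuss the size of the
graph. Let $P\in\Ps$ have degree $m\ge3$ and $L_h$ monomials of degree
more than two. An \emph{initial segment} of a set $S$ of indices is a
set of the form $S\cap\{1,\ldots,j\}$. Let $K$ be the number of sets of
at least three indices that either have $a_S<0$ or are initial segments
of a set $S$ with $a_S>0$.

\begin{cor}\label{c:dense}
The polynomial $P$ is represented by a graph with at most $n+K$ nodes.
\end{cor}

\begin{proof}
In the proof of Theorem \ref{t:rep} always treat a monomial of highest
degree, and split off its variable of largest index. Then only sets
counted by $K$ are treated. None is treated twice, because a step
creates only monomials of lower degree. Each step adds one node.
\end{proof}

If these initial segments already occur as monomials of $P$, then
$K=L_h$, and one node per monomial is enough whatever the degree. For
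instance, when all coefficients of degrees $3,\ldots,m$ are positive,
we add $\sum_{d=3}^m\binom nd$ nodes, whereas the construction of
\cite{Z03} adds $\sum_{d=3}^m\lfloor\frac{d-1}2\rfloor\binom nd$.
Savings of this kind are known for reductions that need not preserve
submodularity \cite{FGBZ11,YXKK19}.

For an isolated positive monomial of degree $d$, on the other hand, the
induction spends $d-2$ nodes and \cite{Z03} only
$\lfloor\frac{d-1}2\rfloor$. To recover that estimate too, we write
Zalesky's quadratic polynomial in a form which needs no distinction of
parities. The arithmetic progression used to check it is the one in
\cite[Lemma 3.1]{ABCG}.

\begin{prop}\label{p:sparse}
The polynomial $P$ is represented by a graph with at most
$n+L_h\lfloor\frac{m-1}2\rfloor$ nodes.
\end{prop}

\begin{proof}
For $d\ge3$ and $k=x_1+\dots+x_d$ we claim that
\begin{equation}\label{e:half}
x_1\cdots x_d=\sum_{1\le i<j\le d}x_ix_j+
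\min_{\bz}\sum_{t=1}^{d-2}(t-k)\,z_{\lceil t/2\rceil}.
\end{equation}
Of two consecutive integers it is impossible that one is positive and
the other negative. Hence the minimum is the sum of all negative
numbers among $1-k,\ldots,d-2-k$. For $k<d$ this sum is $-\binom k2$,
and for $k=d$ it is $-\binom k2+1$, the term $-1$ being absent. Since
$\sum_{i<j}x_ix_j=\binom k2$, the claim follows.

The right side of \eqref{e:half} puts the load $1$ on each pair of the
$x_i$, and its nonlinear terms with new variables are negative. So it
may be used instead of \eqref{e:pos} in the proof of Theorem
\ref{t:rep}. Each of the $L_h$ monomials then disappears in one step,
at the cost of at most
$\lceil\frac{m-2}2\rceil=\lfloor\frac{m-1}2\rfloor$ nodes.
\end{proof}

By Corollary \ref{c:dense} and Proposition \ref{p:sparse}, a global
minimum of $P$ is given by one minimum cut in a network with at most
$N=n+\min\big(K,\,L_h\lfloor\frac{m-1}2\rfloor\big)$ nodes. Such a cut
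can be found in $O(N^3)$ operations.

\end{document}
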